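\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof that Gittins Indices\\ Approach Posterior Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Russo proved that the Gittins index of a Gaussian arm with discount factor $\gamma$ differs from the $\gamma$-quantile of the posterior by an amount that tends to zero as $\gamma\to1$. This note proves that theorem in about a page, starting from the definition of the index. The idea is to check the sign of the agent's payoff at taxes near the quantile, and to let her make her one decision by a hypothesis test of level $1-\gamma$. The proof computes no posterior, solves no equation, and uses no asymptotic expansion.
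\end{abstract}

\section{Introduction and Related Work}
Two well-known rules for the multi-armed bandit problem assign a score to each arm and play the arm that scores highest. The Gittins index is defined through an optimal stopping problem and is exactly optimal for a Bayesian who discounts geometrically \citep{gittins1974}. An upper confidence bound is much easier to compute and is justified by regret analysis \citep{lai1985}. In its Bayesian form it is just a posterior quantile \citep{kaufmann2012}.

\citet{chang1987} connected the two scores through an asymptotic analysis of a stopping problem for Brownian motion; see also \citep{yao2006}. \citet{russo2021} put the connection in the form of Theorem~\ref{thm:main} below and gave an elementary proof, the simplest I know of. That proof compares both the index and the quantile with a third quantity, $\sqrt{2\log(1/(1-\gamma))}$. To do so it solves three implicit equations asymptotically, using two-sided bounds on the normal tail, two-sided bounds on the expected excess of a normal variable over a threshold, the distribution of the posterior mean, a perturbation lemma for square roots, and a separate remainder estimate.

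This note removes those steps by means of two observations. First, the quantile never has to be approximated. By definition it is exceeded with probability $1-\gamma$, and this probability cancels the effective horizon $1/(1-\gamma)$ exactly. Second, if the agent commits to the arm only after a test of level $1-\gamma$, then by the same cancellation her mistaken commitments cost at most one discounted play in expectation. What remains is a one-line inequality for the normal tail and the fact that an exponential outgrows a cubic.

Several ingredients come from earlier work. As in \citep{russo2021}, the index is bounded above by perfect information, an idea taken there from \citet{gutin2016}, and below by a policy that explores and then commits. Conditioning on the true mean, so as to treat gains and losses separately, is how \citet{lattimore2016} bounds a finite-horizon index. He uses a sequential stopping rule, and his longer analysis gives finer estimates. Matching an error probability to the reciprocal of the horizon is a standard device in regret analysis. The contribution here is the short argument obtained by applying these ideas at the quantile itself.

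\section{Formulation and Main Result}
An arm has unknown mean $\theta\sim N(\mu,\sigma^2)$. Playing it in period $t=0,1,\ldots$ yields $R_t=\theta+W_t$, where the $W_t$ are $N(0,\sigma_W^2)$, independent of each other and of $\theta$, and $\sigma,\sigma_W>0$. The distribution of $\theta$ may be read as the agent's posterior at any stage of a larger bandit problem.

The definition of the index is that of \citep{russo2021}, which follows \citet{weber1992}. The agent is charged a tax $\lambda$ per play and discounts by $\gamma\in(0,1)$. She chooses her last period of play $\tau$, a possibly infinite stopping time of $(R_0,R_1,\ldots)$. Her optimal payoff is\footnote{The restriction $\tau\geq1$ is as in \citep{russo2021}. Every proof below is unchanged if $\tau=0$ is also allowed.}
\[
V_\gamma^\lambda(\mu,\sigma^2)=\sup_{\tau\geq1}\E\left[(\theta-\lambda)D_\tau\right],
\qquad\text{where}\qquad D_\tau=\sum_{t=0}^{\tau}\gamma^t
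\]
is the discounted number of plays. The Gittins index is
\[
\lambda_\gamma(\mu,\sigma^2)=\sup\left\{\lambda\in\mathbb{R} : V_\gamma^\lambda(\mu,\sigma^2)\geq0\right\}.
\]

To see why a quantile should appear, note that an arm that beats the tax can be exploited for $1/(1-\gamma)$ discounted periods. When the tax equals the $\gamma$-quantile, such an arm turns up with probability $1-\gamma$, and the expected gain is too small to pay for the first play. Lowering the tax slightly multiplies this probability by a factor that is exponentially large in the quantile, while the cost of recognizing a good arm is only polynomially large.

\begin{thm}[Russo \citep{russo2021}]\label{thm:main}
Let $\Phi$ be the standard normal distribution function. For fixed $\mu$, $\sigma^2$ and $\sigma_W^2$,
\[
\lambda_\gamma(\mu,\sigma^2)=\mu+\sigma\,\Phi^{-1}(\gamma)+o(1)\qquad\text{as }\gamma\to1.
\]
\end{thm}

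\section{Analysis}

\subsection{Technical Preliminaries}
Write $\tail=1-\Phi$, $q=\Phi^{-1}(\gamma)$ and $T=1/(1-\gamma)$. Then $q\to\infty$ as $\gamma\to1$, and
\[
T=1/\,\tail(q),\qquad 1\leq D_\tau\leq D_\infty=T.
\]
The standard normal density satisfies $\phi(x+h)=e^{-xh-h^2/2}\phi(x)\leq e^{-zh}\phi(x)$ whenever $x\geq z$ and $h\geq0$. Integrating over $x\geq z$ gives the familiar inequality
\begin{equation}\label{eq:tail}
\tail(z+h)\leq e^{-zh}\,\tail(z)\qquad\text{for }z\in\mathbb{R},\ h\geq0.
\end{equation}

\subsection{Reduction to a Standard Normal Prior}
Apply the map $x\mapsto(x-\mu)/\sigma$ to $\theta$, the rewards and the tax. This preserves the set of stopping times and divides every payoff by $\sigma$. Hence $\lambda_\gamma(\mu,\sigma^2)=\mu+\sigma\lambda_\gamma$, where $\lambda_\gamma$ is the index of an arm with $\theta\sim N(0,1)$ and noise standard deviation $s=\sigma_W/\sigma$. From now on we work with this arm and write $V_\gamma^\lambda$ for its optimal payoff. We must show that $\lambda_\gamma-q\to0$.

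\subsection{Upper Bound on the Gittins Index}
The agent must make the first play, and each later play earns at most $(\theta-\lambda)^+$.

\begin{lemma}\label{lem:upper}
If $q>1$, then $\lambda_\gamma\leq q$.
\end{lemma}
\begin{proof}
Let $\lambda\geq q$. Since $1\leq D_\tau\leq T$, every $\tau$ satisfies $(\theta-\lambda)D_\tau\leq(\theta-q)+T(\theta-q)^+$. Taking expectations and using \eqref{eq:tail},
\[
V_\gamma^\lambda\;\leq\;-q+\int_0^\infty\frac{\tail(q+h)}{\tail(q)}\,dh\;\leq\;-q+\int_0^\infty e^{-qh}\,dh\;=\;-q+\frac1q\;<\;0.\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Gittins Index}
The agent tests the hypothesis $\theta\leq\lambda$ once, at level $1-\gamma$, and keeps the arm forever if the test rejects it.

\begin{lemma}\label{lem:lower}
For each $\eps>0$, we have $\lambda_\gamma\geq q-2\eps$ for all $\gamma$ sufficiently close to $1$.
\end{lemma}
\begin{proof}
Assume $q>0$, and put $\lambda=q-2\eps$ and $L=\lceil(sq/\eps)^2\rceil$. The average of the first $L$ rewards is $\theta+\overline W$, where $\overline W$ is a centered normal variable, independent of $\theta$, with standard deviation $s/\sqrt L\leq\eps/q$. Set $\tau=\infty$ if this average is at least $q-\eps$, and $\tau=L$ otherwise. Now condition on $\theta$.
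\begin{itemize}
\item If $\theta\geq q-\eps$, then $\theta-\lambda\geq\eps$. Also $\tau=\infty$ whenever $\overline W\geq0$, so $\E[D_\tau\mid\theta]\geq T/2$.
\item If $\theta\leq\lambda$, then $\tau=\infty$ requires $\overline W\geq\eps$, which has probability at most $\tail(q)=1/T$. So $\E[D_\tau\mid\theta]\leq(L+1)+T\cdot(1/T)=L+2$.
\end{itemize}
For all other values of $\theta$ the payoff $(\theta-\lambda)D_\tau$ is positive. Therefore
\[
V_\gamma^\lambda\;\geq\;\frac{\eps}{2}\cdot\frac{\tail(q-\eps)}{\tail(q)}-(L+2)\,\E\left[(\lambda-\theta)^+\right].
\]
Apply \eqref{eq:tail} with $z=q-\eps$ and $h=\eps$, and note that $\E[(\lambda-\theta)^+]\leq q+\E|\theta|\leq q+1$. This gives
\begin{equation}\label{eq:lower}
V_\gamma^\lambda\;\geq\;\frac{\eps}{2}\,e^{\eps(q-\eps)}-(L+2)(q+1).
\end{equation}
As $q\to\infty$ the first term grows exponentially and the second is $O(q^3)$. Thus $V_\gamma^\lambda\geq0$, and so $\lambda_\gamma\geq\lambda$, for all $\gamma$ sufficiently close to $1$.
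\end{proof}

Since $\eps>0$ is arbitrary, Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that $\lambda_\gamma-q\to0$. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:uniform}
Inequality \eqref{eq:lower} holds for all $q,\eps,s>0$, so the same proof gives more than the theorem asks. Fix $\sigma_W$. Once $\gamma$ is close enough to $1$,
\[
0\;\leq\;\mu+\sigma q-\lambda_\gamma(\mu,\sigma^2)\;\leq\;\frac{1+20\,\sigma\log q}{q}
\qquad\text{for all }\mu\in\mathbb{R}\text{ and }\sigma>0.
\]
The first inequality is Lemma~\ref{lem:upper}. For the second, suppose $\sigma\geq q^{-2}$ and take $\eps=10(\log q)/q$. Then $s\leq\sigma_Wq^2$, so the second term in \eqref{eq:lower} is $O(q^9)$ uniformly in $\sigma$, while the first is asymptotic to $5q^9\log q$. Hence the error is at most $2\eps\sigma$. If instead $\sigma<q^{-2}$, the policy $\tau=\infty$ shows that $\lambda_\gamma(\mu,\sigma^2)\geq\mu$, and the error is at most $\sigma q<1/q$. Because sampling only reduces the variance, the convergence in Theorem~\ref{thm:main} is therefore uniform over all posteriors reachable from a given prior.
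\end{remark}

\section{Limitations and Open Problems}
The argument is built for brevity, and the constant in Remark~\ref{rem:uniform} has not been optimized. It does not recover the finer expansion of \citep{chang1987} for the Brownian model, or the precision that \citep{lattimore2016} needs for finite-horizon regret bounds. It would be useful to have equally short proofs of those results.

\citet{russo2021} asks about extensions to exponential families. Some change in the statement will be needed, because the rapid tail decay in \eqref{eq:tail} matters. For example, take Poisson rewards whose mean $\theta$ has the conjugate exponential prior of rate $1$, so that the $\gamma$-quantile is $q=\log T$. The pointwise bound used in Lemma~\ref{lem:upper} gives $V_\gamma^\lambda\leq\E[\theta-\lambda]+T\,\E[(\theta-\lambda)^+]=1-\lambda+e^{q-\lambda}$ for $\lambda\geq0$. When $q$ is large this is negative for every $\lambda\geq q-\frac12\log q$, so the gap between the quantile and the index tends to infinity. I leave open a characterization of the priors and reward distributions for which the gap vanishes.

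\end{document}
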